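\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bS}{\bar{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}

\title{Coverage of Jackknife Intervals for Random Forests:\\
Stable Error Bars Are Valid Error Bars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when Gaussian intervals built from jackknife standard errors for bagged learners and random forests attain their nominal coverage. Existing guarantees require the prediction to be asymptotically linear in the data. We show that it is enough for the jackknife variance estimate to concentrate around its own mean, with no single observation dominating it. The reason is a finite-sample Efron--Stein inequality for quantiles that holds for every symmetric statistic. It implies that a nominal 95\% interval asymptotically covers the median prediction with probability at least 95\% and the mean prediction with probability at least 94.998\%, for any base learner and any resample size. Under a decay condition that bagging provides, the same hypotheses force asymptotic normality, even when the jackknife is inconsistent. Finally, we prove a zero--one law showing that concentration can then be detected from a single training set.
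\end{abstract}

\section{Introduction}

Bagging \citep{breiman1996} and random forests \citep{breiman2001} average a base learner over resamples of the training set. \citet{wager2014}, building on \citet{efron1992,efron2014}, obtained standard errors for such predictors from the resamples already drawn, and reported them as Gaussian confidence intervals. They did not prove that these intervals cover. In this paper, we give a condition for coverage that involves only the jackknife itself.

The usual argument for coverage combines a central limit theorem with a consistent estimate of variance. Both are obtained by showing that the prediction is nearly a sum of independent terms. For trees grown on full bootstrap samples, this route can be closed. Section~\ref{sec:single} describes a forest for which the jackknife overstates the variance by 46\% even in the limit. That estimate is nonetheless \emph{stable}: it takes nearly the same value on every training set.

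\citet{wager2014} computed error bars for their error bars, and took a low coefficient of variation as evidence that a variance estimate was reliable. It is not obvious that this has any bearing on coverage, since a stable standard error might accompany a skewed or heavy-tailed prediction. The inequality of \citet{efron1981}, combined with Chebyshev's, guarantees only 74\% coverage for a stable interval of nominal level 95\%.

Our main finding is that, for the jackknife, stability is enough as long as no observation dominates. We prove this in three forms. First, a stable jackknife forces the quantiles of \emph{any} symmetric statistic to be no more spread out than those of the Gaussian law that the interval presumes. Second, for bagged predictors whose interactions decay geometrically, it forces the prediction to be asymptotically Gaussian. Third, for such predictors, an estimate of the jackknife's coefficient of variation either tends to zero or stays away from zero with probability tending to one. One training set thus reveals which case holds.

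Section~\ref{sec:main} states the results, and Section~\ref{sec:rf} applies them to forests. We prove the quantile inequality in Section~\ref{sec:quant}, and normality and the zero--one law in Section~\ref{sec:normal}. A reduction to Gaussian space is deferred to the appendix.

\subsection{Related Work}

Normality and variance estimation for forests have been studied by \citet{mentch2016}, \citet{wager2018}, \citet{peng2021,peng2022} and \citet{roychowdhury2026}. The closest result for the jackknife is that of \citet{juergens2025}, who proves ratio consistency for subsamples of size $o(n)$ under H\'ajek dominance. The guarantees in this line of work rest on the H\'ajek projection. \citet{xu2022} study an unbiased variance estimate for subsamples of size up to $n/2$, and prove its consistency for size $o(\sqrt n)$. \citet{austern2020} and \citet{kuchibhotla2024} avoid normality by constructing different intervals. We know of no earlier guarantee of nominal coverage for the jackknife interval that allows an arbitrary base learner and full bootstrap samples.

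Exponential versions of the Efron--Stein inequality \citep{boucheron2003} bound tails in terms of a variance proxy that involves fresh data, and do not recover Gaussian critical values. Our Theorem~\ref{thm:quant} instead adapts the isoperimetric inequality of \citet{bobkov1997}; see \citet{bobkov1999} for other discrete measures. What is new is to keep the Gaussian constant for arbitrary marginals, using only the observed jackknife.

For sums of negligible independent terms, the link between normality and a stable sum of squares goes back to \citet{raikov1938}. \citet{nualart2008} proved an analogue within a single Wiener chaos. Theorem~\ref{thm:clt} allows interactions of all orders at once. We credit the other tools where they are used.

\section{Coverage of Jackknife Intervals}
\label{sec:main}

Let $Z_1,\dots,Z_n$ be independent and identically distributed, with $n\ge3$. Let $S$ be a symmetric, square-integrable function of $n-1$ observations, and let $S_i$ be its value when $Z_i$ is left out. Both $S$ and the distribution may depend on $n$. Set
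\[
\bS=\frac1n\sum_i S_i,\qquad \Delta_i=S_i-\bS,\qquad
\hV=\frac{n-1}{n}\sum_i\Delta_i^2,\qquad
\CI_z=\Big[\bS-z\sqrt{\hV},\ \bS+z\sqrt{\hV}\Big].
\]
We write $\mu=\E\bS$, $V=\Var\bS$ and $J=\E\hV$, and assume $J>0$.

For a bagged predictor, $S_i$ is the average of the replicates $t^*(x)$ whose resample omits $Z_i$, and $\hV$ is the jackknife-after-bootstrap. We take the number of replicates to be infinite. The target $\mu$ is the expected prediction of a forest grown from $n-1$ observations. As in \citet{wager2014}, the interval describes sampling noise and not bias relative to the regression function.

We will use the ANOVA decomposition $S_n=\mu+\sum_A f_A$. Here $A$ ranges over nonempty subsets of $\{1,\dots,n-1\}$, and the orthogonal terms $f_A=f_{|A|}(Z_i:i\in A)$ have symmetric kernels. With $V_k=\sum_{|A|=k}\E f_A^2$, we have \citep{efron1981}
\begin{equation}
\label{eq:es}
\Var S_n\le \E\sum_i\Delta_i^2=\sum_k kV_k=\frac{n}{n-1}J,
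\qquad V=\sum_k\Big(1-\frac kn\Big)V_k\le J.
\end{equation}

\paragraph{Stability implies coverage}
Our bounds involve two quantities,
\[
\eps=\E\big|\hV/J-1\big|
\quad\text{and}\quad
\lambda=\E\sum_i\ell\big(\Delta_i/\sqrt J\big),
\quad\text{where }\ell(x)=\min(x^2,|x|^3).
\]
Since $\hV/J$ is nonnegative with mean one, $\eps\to0$ if and only if $\hV/J\to1$ in probability. In that case, $\lambda\to0$ if and only if $\max_i\Delta_i^2/\hV\to0$ in probability. Neither condition compares $\hV$ with the true variance.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $Q(a)=\inf\{t:\PP(\bS\le t)\ge\Phi(a)\}$.

\begin{theorem}
\label{thm:quant}
For every symmetric statistic, every distribution, and all $-R\le a\le b\le R$,
\begin{equation}
\label{eq:quant}
Q(b)-Q(a)\le\sqrt J\,\big\{b-a+C_R(\eps+\lambda^{1/7})\big\}.
\end{equation}
Consequently, for $z>0$, the median $Q(0)$ satisfies
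\begin{equation}
\label{eq:median}
\PP\big(Q(0)\in\CI_z\big)\ge 2\Phi(z)-1-C_z\big(\eps^{1/2}+\lambda^{1/7}\big).
\end{equation}
The constants depend only on $R$ and on $z$, respectively.
\end{theorem}

\begin{corollary}
\label{cor:mean}
Let $G$ be standard normal. The possible subsequential limits of $(\bS-\mu)/\sqrt J$ when $\eps,\lambda\to0$ are exactly the laws of $\psi(G)$, with $\psi$ nondecreasing, $1$-Lipschitz and $\E\psi(G)=0$. Moreover, whenever $\eps,\lambda\to0$,
\[
\liminf\PP(\mu\in\CI_z)\ge\Phi(b_z)+\Phi(2z-b_z)-1,
\quad\text{where }\E(b_z-G)_+=z,
\]
and this bound cannot be improved. At nominal level $0.95$, it is $0.94998\ldots$
\end{corollary}

\paragraph{Stability implies normality}
By Corollary~\ref{cor:mean}, a general statistic can have a stable jackknife and be far from Gaussian. The following condition rules this out:
\begin{equation}
\label{eq:decay}
V_k\le K\gamma^kJ\ \text{ for all }k,\qquad
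\text{with $K<\infty$ and $\gamma<1$ not depending on $n$.}
\end{equation}
The first-order term need not dominate, and may even vanish. Section~\ref{sec:rf} shows how bagging yields \eqref{eq:decay}.

\begin{theorem}
\label{thm:clt}
If \eqref{eq:decay} holds and $\eps,\lambda\to0$, then $(\bS-\mu)/\sqrt V\Rightarrow\mathcal N(0,1)$, and
\[
\PP(\mu\in\CI_z)=2\Phi\big(z\sqrt{J/V}\big)-1+o(1)\ \ge\ 2\Phi(z)-1+o(1).
\]
\end{theorem}

\paragraph{Checking stability on one sample}
Now let $S_{ij}$ be the values of a symmetric, square-integrable statistic of $n-2$ observations, and take $S_i=(n-1)^{-1}\sum_{j\ne i}S_{ij}$. For bagging, $S_{ij}$ averages the replicates that omit both $Z_i$ and $Z_j$. Under subsampling this gives the same $S_i$ as before. Under the bootstrap, it weights each replicate by its number of other out-of-bag points. Define the matrix $\Delta^{(2)}$, with zero diagonal, and the diagnostic $\hat\kappa$ by
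\[
\Delta^{(2)}_{ij}=S_{ij}-S_i-S_j+\bS,\qquad
\hat\kappa=2\,|\Delta^{(2)}\Delta|\big/\hV,
\]
with $\hat\kappa=\infty$ if $\hV=0$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or array. Deleting $Z_j$ moves $\Delta_i$ by about $\Delta^{(2)}_{ij}$, so $\hat\kappa$ is a delta-method estimate of the coefficient of variation of $\hV$.

\begin{theorem}
\label{thm:check}
Suppose that \eqref{eq:decay} holds, $\lambda\to0$, and $\hV/J$ is uniformly integrable. Let $\kappa_n\to0$ be any sequence of thresholds. If $\eps\to0$, then $\hat\kappa\to0$ in probability. If $\liminf\eps>0$, then $\PP(\hat\kappa\le\kappa_n)\to0$. With no assumption on $\eps$,
\[
\limsup\PP\big(\hat\kappa\le\kappa_n\text{ and }\mu\notin\CI_z\big)\le2\Phi(-z).
\]
\end{theorem}

\section{Random Forest Examples}
\label{sec:rf}

We first connect $\CI_z$ with the intervals used in practice. Let $\hat\theta=\E_*t^*$ be the forest prediction, and let $N_i^*$ count the appearances of $Z_i$ in a resample. For subsamples of size $s<n$ drawn without replacement, $\bS=\hat\theta$ and $\Cov_*(N_i^*,t^*)=-(1-s/n)\Delta_i$. Thus $\hV$ is exactly the infinitesimal jackknife with the finite-sample correction of \citet{wager2018}.

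For the bootstrap, the jackknife estimate of \citet{wager2014} is centered at $\hat\theta$, and equals $\hV+(n-1)(\bS-\hat\theta)^2$. By Cauchy--Schwarz, their interval with critical value $z$ contains $\CI_{z'}$, where $z'^2=z^2-1/(n-1)$. It therefore inherits our lower bounds on coverage. We make no such claim for the infinitesimal jackknife under the bootstrap, which can be badly biased downward \citep{peng2021}.

Next, consider bagging a possibly randomized base learner on $n-1$ observations, with or without replacement. Let $p$ be the probability that a given observation enters a resample, and let $v$ be the unconditional variance of one replicate.

\begin{proposition}
\label{prop:decay}
For every base learner, $V_k\le p^kv$. Hence \eqref{eq:decay} holds if $p$ is bounded away from $1$ and $v/J=O(p^{-a})$ for some fixed integer $a\ge0$.
\end{proposition}

\begin{proof}
Let $\omega$ collect the resampled indices and the auxiliary noise, and let $D$ be the set of indices drawn. For fixed $\omega$, the replicate has ANOVA terms $t_{\omega,A}$ that vanish unless $A\subset D$, and $f_A=\E_\omega t_{\omega,A}$. Cauchy--Schwarz gives $\E f_A^2\le\PP(A\subset D)\,\E t_{\omega,A}^2$. The counts $N_i^*$ are negatively associated \citep{joagdev1983}, so $\PP(A\subset D)\le p^{|A|}$. Summing over $|A|=k$ proves the first claim. For the second, use this bound when $k\ge a$, and $V_k\le2J$ otherwise.
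\end{proof}

For the bootstrap, $p\to1-e^{-1}$, so it suffices that the correlation $V/v$ between trees stays away from zero. For subsamples of size $n^\beta$ with $\beta<1$, it suffices that $V/v$ decays at most polynomially. The proposition also covers the setting of Theorem~\ref{thm:check}: apply it to $S_{ij}$, and note that averaging over $j$ can only reduce each $V_k$.

\subsection{A Stable but Inconsistent Jackknife}
\label{sec:single}

Let the features be uniform on $[0,1]^d$, and let the labels be independent random signs. Each tree takes a bootstrap sample, picks one feature at random, and is grown fully on it. It returns the label of the in-bag point nearest to $x$ along that feature.

Fix $d$ and let $n\to\infty$. The $k$th neighbor along a feature is used with probability tending to $w_k=(1-e^{-1})e^{1-k}$, with uniformly geometric tails. The leading neighbors along different features are disjoint with probability tending to one. The forest thus converges to an average of $d$ independent copies of $\sum_kw_kY_k$. Deleting the $k$th neighbor changes its copy by $w_k(\sum_{j\ge1}w_jY_{k+j}-Y_k)$. With $c=\sum_kw_k^2=(e-1)/(e+1)$, we obtain $dV\to c$ and $dJ\to c(1+c)$.

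In the limit, $d\hV$ is an average of $d$ independent bounded variables, and $\max_i|\Delta_i|\le2/d$. So if $d\to\infty$ slowly enough, then $\eps,\lambda\to0$, while $J/V\to2e/(e+1)\approx1.46$. Theorem~\ref{thm:quant} applies, although no argument based on consistency of the jackknife can.

\subsection{An Unstable Jackknife}

Stability cannot simply be dropped. Let the $Z_i$ be random signs, and average $t^*=Z_1^*Z_2^*$ over subsamples of size two. Then $(n\bS,\,n^2\hV,\,\hat\kappa)\Rightarrow(G^2-1,\,4G^2,\,2/|G|)$, and the 95\% interval has limiting coverage 81\%. The variance-of-variance formula of \citet{wager2014} uses only fourth powers of individual influences. Here $\sum_i\Delta_i^4/\hV^2\to0$ in probability, so that formula reports no instability, whereas $\hat\kappa$ does.

\subsubsection*{Remark: The First-Order Regime}
Suppose that $\sum_{k\ge2}kV_k=o(V_1)$ and that the $f_{\{i\}}$ satisfy Lindeberg's condition. By \eqref{eq:es}, $\E\sum_i(\Delta_i+f_{\{i\}})^2=o(J)$, and so $\eps,\lambda\to0$. Thus the usual H\'ajek regime is a special case of our hypotheses.

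\section{Controlling the Quantiles}
\label{sec:quant}

We now prove Theorem~\ref{thm:quant} and Corollary~\ref{cor:mean}. From here on we rescale so that $J=1$. In this section, $C$ denotes an absolute constant that may change from line to line.

\subsection{An Isoperimetric Inequality with a Remainder}

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$, with $II''=-1$ and $|I'|I\le1$. The next proof follows the tensorization of \citet{bobkov1997}, arranged as a martingale argument as in \citet{barthe2000}.

\begin{lemma}
\label{lem:bobkov}
Let $f\in[0,1]$ be a function of independent variables $Z_1,\dots,Z_m$. Let $f^{(i)}$ be its value after redrawing $Z_i$, and let $W=\sum_i\Var_if$, where $\Var_i$ is the variance over $Z_i$ alone. For $0<h\le1/3$,
\[
I(\E f)\le\E I(f)+\E\sqrt W+h+Ch^{-3}\sum_i\E|f-f^{(i)}|^3.
\]
\end{lemma}

\begin{proof}
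Choose $\eta<1/2$ with $I(\eta)=h$, and set $U(x)=I(\eta+(1-2\eta)x)$. On $[0,1]$,
\[
\max(I,h)\le U\le I+h,\qquad UU''\ge-1,\qquad |U'''|\le h^{-3},\qquad |(1/U)'|\le h^{-3}.
\]
Let $M\in[0,1]$ have mean $u$ and variance $s^2$. The bound $\sqrt{1+x^2}\ge1+x^2/2-x^3$ for $x\ge0$, a Taylor expansion, and $s^3\le\E|M-u|^3$ give
\begin{align}
\E\sqrt{U(M)^2+s^2}
&\ge U(u)+\frac{s^2}{2}\Big(U''(u)+\frac1{U(u)}\Big)-Ch^{-3}\E|M-u|^3\notag\\
&\ge U(u)-Ch^{-3}\E|M-u|^3.\label{eq:onestep}
\end{align}

Write $\E_k$ for expectation given $Z_1,\dots,Z_k$. Put $M_k=\E_kf$, $g_i=(\Var_if)^{1/2}$, and
\[
R_k=\Big(U(M_k)^2+\sum_{i\le k}(\E_kg_i)^2\Big)^{1/2}.
\]
By Minkowski's inequality, $\E_kg_k\ge s_k$, where $s_k^2=\E_{k-1}(M_k-M_{k-1})^2$. Convexity of the Euclidean norm and \eqref{eq:onestep} then yield
\begin{align*}
\E_{k-1}R_k
&\ge\Big(\Big\{\E_{k-1}\sqrt{U(M_k)^2+s_k^2}\Big\}^2+\sum_{i<k}(\E_{k-1}g_i)^2\Big)^{1/2}\\
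&\ge R_{k-1}-Ch^{-3}\,\E_{k-1}|M_k-M_{k-1}|^3.
\end{align*}
Take expectations and sum over $k$. The lemma follows because $R_0\ge I(\E f)$, $R_m\le I(f)+h+\sqrt W$, and $M_k-M_{k-1}=\E_k(f-f^{(k)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

Set $\delta=\eps+\lambda^{1/7}$ and $h=\lambda^{1/6}$. By \eqref{eq:es} and Chebyshev's inequality, $Q(R)-Q(-R)\le C_R$. We may therefore assume that $\delta$ is below a small constant depending on $R$. We will use
\begin{equation}
\label{eq:lambda}
\E\ell(S_i-S_n)\le C\lambda/n\qquad\text{and}\qquad n^{-1/2}\le C\lambda.
\end{equation}
The first bound follows from $\ell(x+y)\le8\ell(x)+8\ell(y)$. For the second, apply $x^2\le\ell(x)/u+u^2$ with $u=(2n)^{-1/2}$ to each $\Delta_i$, and sum.

Let $L$ be the logistic distribution function. Define $f_t(x)=L((t-x)/h)$ and $k_t(x)=\partial_tf_t(x)$. Since $|L''|\le L'$, we have
\begin{gather*}
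\int k_t(x)\,dt=1,\qquad k_t(y)\le e^{|x-y|/h}k_t(x),\qquad
\int|k_t(x)-k_t(y)|\,dt\le\min(2,|x-y|/h),\\
|f_t(x)-f_t(y)|\le\min(1,|x-y|/h),\qquad \int|f_t(x)-f_t(y)|\,dt=|x-y|.
\end{gather*}
The function $H(t)=\E f_t(S_n)$ is the distribution function of $S_n+h\xi$, for an independent logistic $\xi$, and $H'(t)=\E k_t(S_n)$. Write $A(t)\preceq B(t)$ if $\int(A-B)_+\,dt\le C(\eps+h)$. We claim that
\begin{equation}
\label{eq:ode}
I(H(t))\preceq H'(t)+2h.
\end{equation}

\paragraph{The remainder terms}
Apply Lemma~\ref{lem:bobkov} to $f_t(S_n)$. Replacing $Z_i$ by $Z_n$ turns $S_n$ into $S_i$. Since $\int|f_t(x)-f_t(y)|^3dt\le\ell(x-y)/h^2$, the cubic term has integral at most $C\lambda/h^5=Ch$. Also, $\int I(f_t(x))\,dt=h\int I(L(y))\,dy=Ch$. Finally,
\[
\E\sqrt W\le\frac{H'(t)+h}{2}+\frac12\,\E\frac{W}{k_t(S_n)+h}.
\]
To prove \eqref{eq:ode}, it remains to show that the last expectation is $\preceq H'(t)$.

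\paragraph{From fresh data to the jackknife}
We have
\[
\E\frac{W}{k_t(S_n)+h}=\frac12\sum_{i<n}\E\frac{(f_t(x)-f_t(y))^2}{k_t(w)+h},
\]
where, in the $i$th term, $x,y,w$ are the values of $S_n$ under three independent draws of $Z_i$. Each pair of them is distributed as $(S_n,S_i)$, so their range $r$ satisfies $\E\ell(r)\le C\lambda/n$.

If $r\le h$, the ratio is at most $e^{3r/h}(x-y)^2k_t(x)$. If $r>h$, its integral over $t$ is at most $r/h\le\ell(r)/h^3$. In both cases, its excess over $(x-y)^2k_t(x)$ has integral at most $C\ell(r)/h^3$. Therefore
\begin{align*}
\E\frac{W}{k_t(S_n)+h}
&\preceq\frac12\sum_{i<n}\E\big[(S_i-S_n)^2k_t(S_n)\big]
\preceq\frac12\sum_{i<n}\E\big[(S_i-S_n)^2k_t(\bS)\big]\\
&=\E\Big[k_t(\bS)\sum_i\Delta_i^2\Big]
\preceq\E k_t(\bS)\preceq H'(t).
\end{align*}
The second step costs at most $\sum_i\E[(S_i-S_n)^2\min(2,|\Delta_n|/h)]\le C\lambda/h$. The equality uses exchangeability and $\sum_{i,j}(S_i-S_j)^2=2n\sum_i\Delta_i^2$. The last two steps cost at most $\eps+1/(n-1)$ and $\E|\Delta_n|/h\le(n-1)^{-1/2}/h$, which are small enough by \eqref{eq:lambda}. This proves \eqref{eq:ode}.

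\paragraph{Integrating the inequality}
By \eqref{eq:lambda} and $h\le\delta^{7/6}$,
\[
\PP(|S_n+h\xi-\bS|>\delta)\le\frac{4}{(n-1)\delta^2}+2e^{-\delta/(2h)}\le C\delta.
\]
Let $t_0=Q(a)+\delta$ and $t_1=Q(b)-2\delta$. Then $H(t_0)\ge\Phi(a)-C\delta$ and $H(t_1)\le\Phi(b)+C\delta$. If $t_1\le t_0$, we are done. Otherwise, $g=\Phi^{-1}\circ H$ lies in $[a-C_R\delta,\,b+C_R\delta]$ on $[t_0,t_1]$, and $I(H)\ge\varphi(R+1)$ there. Divide \eqref{eq:ode} by $I(H)$ and integrate, using $g'=H'/I(H)$ and $t_1-t_0\le C_R$. We get
\[
t_1-t_0\le g(t_1)-g(t_0)+C_R\delta\le b-a+C_R\delta,
\]
which is \eqref{eq:quant}.

For \eqref{eq:median}, take $R=z$ and $r=z(1-\sqrt\eps)-C_R\delta$. We may assume $r>0$. The interval $[Q(-r),Q(r)]$ has probability at least $2\Phi(r)-1$, and by \eqref{eq:quant} it lies within $z(1-\sqrt\eps)$ of $Q(0)$. Markov's inequality gives $\PP(\hV^{1/2}<1-\sqrt\eps)\le\sqrt\eps$, and \eqref{eq:median} follows. \qed

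\subsection{Proof of Corollary~\ref{cor:mean}}

Since $V\le1$, the variables $\bS-\mu$ are tight and their limits have mean zero. By \eqref{eq:quant}, the quantile function of a limit, composed with $\Phi$, is a $1$-Lipschitz function $\psi$.

Conversely, given such a $\psi$, let $\psi_j$ agree with it on $\mathbb Z/j$ and be piecewise linear with slopes $\pm1$, with at most one kink between grid points. Take random signs $Z_i$ and $S_n=\psi_j(n^{-1/2}\sum_{i<n}Z_i)$. For fixed $j$, we have $|\Delta_i|\le2/\sqrt n$, $\hV\le1$, $\hV\to1$ in probability, and $\bS\Rightarrow\psi_j(G)$. Letting $j\to\infty$ slowly gives $\eps,\lambda\to0$ and the limit $\psi(G)$.

For coverage, write $\PP(\psi(G)\ge z)=\Phi(-b)$ and $\PP(\psi(G)\le-z)=\Phi(-b')$. The Lipschitz property gives $b+b'\ge2z$. If $b$ is finite, it also gives $\psi(g)\ge z-(b-g)_+$, and taking expectations shows that $b\ge b_z$. Likewise $b'\ge b_z$. Now $b_z<z$, and $\Phi(-b)+\Phi(b-2z)$ is decreasing for $b\le z$. Hence
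\[
\PP(|\psi(G)|\ge z)\le\Phi(-b_z)+\Phi(b_z-2z),
\]
and the coverage bound follows from weak convergence. It is approached by $\psi(g)=\min(g,b)-\E\min(G,b)$ as $b\downarrow b_z$. \qed

\section{Sampling Distribution of Bagged Predictions}
\label{sec:normal}

The non-Gaussian examples above have kinks. In contrast, a smooth function on $\mathbb R^N$ whose gradient has constant length must be affine \citep[see][]{caffarelli2010}. Theorem~\ref{thm:clt} rests on an approximate, dimension-free version of this classical fact.

Call the law of a triple $(X,Y,D)$ \emph{rigid} if
\begin{itemize}
\item[(R1)] $\PP(D=0)$ is $0$ or $1$;
\item[(R2)] $D=0$ almost surely if and only if $Y$ is constant; and
\item[(R3)] if $Y$ is constant, then $X$ is normal, possibly with variance zero.
\end{itemize}

\subsection{Rigidity in Gaussian Space}

Consider a sequence of multilinear polynomials $F$, in any number of variables. Let $F_k$ be the homogeneous part of degree $k$, and $\|F_k\|$ the Euclidean norm of its coefficients. Call the sequence \emph{tame} if $\sum_k\Lambda^k\|F_k\|^2$ is bounded for some $\Lambda>1$. Constants may now depend on $\Lambda$ and on this bound.

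Let $G,G'$ be independent standard Gaussian vectors, and put $G_t=G\cos t+G'\sin t$. Polynomials are evaluated at $G$ unless stated otherwise. We use three known inequalities for a vector-valued polynomial $P$ of degree at most $d$:
\begin{align}
\|P\|_{L^r}&\le(r-1)^{d/2}\|P\|_{L^2} &&(r\ge2),\label{eq:hyper}\\
\E|P(G_t)-P(G)|&\le t\,\E|\nabla P| &&(t\ge0),\label{eq:pisier}\\
\PP\big(|P|\ge u(t+\sqrt{t^2-1})^d\big)&\le\PP(|P|\ge u)^{(t+1)/2} &&(u>0,\ t>1).\label{eq:remez}
\end{align}
The first is hypercontractivity \citep{odonnell2014}. The second follows by differentiating in $t$, since $G_t$ and its derivative are independent standard Gaussians \citep{pisier1986}. The third is the Remez-type inequality of \citet{nazarov2003}, in the form given by \citet[Corollary~4]{fradelizi2009}.

\begin{proposition}
\label{prop:gauss}
If $F$ is tame and $(F,\,|\nabla F|^2,\,|\nabla^2F\,\nabla F|)\Rightarrow(X,Y,D)$, then the limit is rigid.
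\end{proposition}

\begin{proof}
Tameness gives
\begin{equation}
\label{eq:deriv}
\E|\nabla^jF|^2=j!\sum_k\binom kj\|F_k\|^2\le C\,j!\,(\Lambda-1)^{-j}.
\end{equation}
Summing \eqref{eq:hyper} over degrees shows that $F$, $\nabla F$ and $\nabla^2F$ are bounded in $L^r$ for $2<r<1+\Lambda$. In Steps 1--3 we assume that $Y$ equals a constant $c$, and put $\Gamma=|\nabla F|^2-c$. Then $\|\Gamma\|_{L^r}\to0$ for some $r>1$.

\emph{Step 1: $\Gamma$ is small on whole balls.} By the Leibniz rule and \eqref{eq:deriv},
\begin{equation}
\label{eq:entire}
\sum_j\frac{R^j}{j!}\sup_n\E|\nabla^j\Gamma|<\infty\quad\text{for every }R.
\end{equation}
For a scalar polynomial $\phi$ and a unit array $A$, integration by parts gives $\langle A,\E\nabla^j\phi\rangle=\E[\phi P_A]$, where $P_A$ has degree $j$ and $\E P_A^2\le j!$. By H\"older's inequality and \eqref{eq:hyper}, $|\E\nabla^j\phi|\le C_{j,r}\|\phi\|_{L^r}$. Apply this, given $G$, to $G'\mapsto\Gamma(G_t)$, and apply \eqref{eq:pisier} to $\nabla^j\Gamma$. For small $t>0$, we obtain
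\[
\E|\nabla^j\Gamma|\le C_{j,r}(\sin t)^{-j}\|\Gamma\|_{L^r}+t\,\E|\nabla^{j+1}\Gamma|.
\]
Letting $n\to\infty$ and then $t\to0$ shows that $\E|\nabla^j\Gamma|\to0$ for each $j$. Since $\nabla\Gamma=2\nabla^2F\,\nabla F$, we get $D=0$. Taylor's formula and \eqref{eq:entire} also give
\[
\E\sup_{|u|\le R}|\Gamma(G+u)|\to0\quad\text{for every }R.
\]

\emph{Step 2: the Hessian is small.} Let $g(u)=F(G+u)-F(G)$. We claim that $\sup_{|u|\le1}|g(u)+g(-u)|\to0$ in probability. This is immediate if $c=0$, so rescale to $c=1$. Fix $R\ge2$. With probability tending to one, $|\nabla g|$ is within $R^{-2}$ of $1$ on the ball of radius $R$. Follow the gradient from the origin at unit speed for time $R$. This leads to a point $w$ with $|w|\le R$ and $g(w)\ge R-1/R$. For $|u|\le1$,
\[
g(u)+g(-u)\ge2g(w)-(1+R^{-2})(|w-u|+|w+u|)\ge-6/R,
\]
because $|w-u|+|w+u|\le2\sqrt{R^2+1}\le2R+1/R$. The same holds for $-g$, which proves the claim. For $0<s\le1$, Taylor's formula now gives
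\[
\|\nabla^2F\|_{\op}\le s^{-2}\sup_{|u|\le1}|g(u)+g(-u)|+2s^2\sum_{j\ge4}\frac{|\nabla^jF|}{j!}.
\]
The series has bounded mean by \eqref{eq:deriv}. Hence $\|\nabla^2F\|_{\op}\to0$ in probability, and also in $L^2$ by the moment bound.

\emph{Step 3: normality.} This is the second-order Poincar\'e argument of \citet{chatterjee2009} and \citet{nourdin2009}. Let $\tilde F=\sum_{k\ge1}F_k/k$ and $\tau=\langle\nabla F,\nabla\tilde F\rangle$. Integration by parts gives
\begin{equation}
\label{eq:stein}
\E\big[(F-\E F)e^{iuF}\big]=iu\,\E\big[\tau e^{iuF}\big].
\end{equation}
We have $\nabla^2\tilde F(G)=\int_0^1s\,\nabla^2F(sG)\,ds$. By multilinearity, $\nabla^2F(G\cos t)=\E[\nabla^2F(G_t)\mid G]$. Jensen's inequality then shows that $\|\nabla^2\tilde F\|_{\op}\to0$ in $L^2$, and so $\E|\nabla\tau|\to0$. By \eqref{eq:pisier} with $t=\pi/2$, $\E|\tau-\E\tau|\to0$. In the limit, \eqref{eq:stein} becomes the differential equation of a normal characteristic function. This proves (R3).

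\emph{Step 4: the rest of (R2).} If $D=0$, the moment bounds give $\E|\nabla^2F\,\nabla F|\to0$. Applying \eqref{eq:pisier} to $|\nabla F|^2$ with $t=\pi/2$ shows that $Y$ is constant.

\emph{Step 5: the zero--one law.} Let $P=\nabla^2F\,\nabla F$, and let $P_d$ be the same expression with $F$ truncated at degree $d$. Then $P_d$ has degree at most $2d$. By tameness, $\E|P-P_d|\le C\beta^{2d}$ for some $\beta<1$, so $\PP(|P-P_d|>\beta^d)\le C\beta^d$. Choose $t>1$ such that $\omega=\beta(t+\sqrt{t^2-1})^2<1$. Applying \eqref{eq:remez} to $P_d$ with $u=2\beta^d$ yields
\[
\PP(|P|\ge3\omega^d)\le\big\{\PP(|P|\ge\beta^d)+C\beta^d\big\}^{(t+1)/2}+C\beta^d.
\]
Let $n\to\infty$ and then $d\to\infty$. We obtain $\PP(D>0)\le\PP(D>0)^{(t+1)/2}$, which is (R1).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:clt} and~\ref{thm:check}}

Appendix~\ref{sec:transfer} carries rigidity over to the sample.

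\begin{proposition}
\label{prop:sample}
If \eqref{eq:decay} holds and $\lambda\to0$, then every subsequential limit of the tight sequence $(\bS-\mu,\,\hV,\,|\Delta^{(2)}\Delta|)$ is rigid. When no $S_{ij}$ are given, $\Delta^{(2)}_{ij}$ is to be read as $\sum_{A\ni i,j}f_A$, summed over proper subsets of the sample.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $\mu=0$. By (R3), every subsequential limit of $\bS$ is normal. By \eqref{eq:es} and \eqref{eq:decay}, $V$ is bounded away from zero. It remains to show that $\bS^2$ is uniformly integrable, so that the variances converge. Let $g(x)=(|x|-R)_+$. Applying \eqref{eq:es} to the statistic $g(S)$ gives
\[
\Var g(S_n)\le\E\sum_i\big(g(S_i)-g(\bS)\big)^2
\le\E\big[|\Delta|^2\,1\{\textstyle\max_i|S_i|>R\}\big].
\]
This tends to zero as $R\to\infty$, uniformly in $n$, because $|\Delta|^2$ is uniformly integrable and $\max_i|S_i|\le|\bS|+|\Delta|$ is tight. Also $\E g(S_n)\le2/R$. Thus $S_n^2$ is uniformly integrable, and so is $\bS^2$ by Jensen's inequality. The coverage formula follows from $\hV\to1$ and $V\le1$.
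\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
It suffices to argue along subsequences with a limit $(X,Y,D)$. Uniform integrability gives $\E Y=1$ and $\eps\to\E|Y-1|$. If $Y=1$, then $D=0$ by (R2). So $\hat\kappa\to0$ in probability, and Theorem~\ref{thm:clt} bounds the probability that $\mu\notin\CI_z$. Otherwise $Y$ is not constant, and (R1) and (R2) give $D>0$ almost surely. Since $\kappa_n\hV\to0$ in probability, $\PP(\hat\kappa\le\kappa_n)\to0$.
\end{proof}

\section{Conclusion}

We showed that a jackknife interval needs neither a consistent variance estimate nor a separate central limit theorem. If the jackknife is stable and no observation dominates it, the interval has essentially its nominal coverage or more, for every base learner. When interactions decay geometrically, normality follows as well, and stability can be detected from one sample.

We have not shown that the jackknife is stable for Breiman's algorithm on any particular distribution, and the diagnostic does not test the condition $\lambda\to0$. The exponent $1/7$ has not been optimized. A finite-sample calibration of $\hat\kappa$ would be a useful next step.

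\appendix

\section{From the Sample to Gaussian Space}
\label{sec:transfer}

We prove Proposition~\ref{prop:sample} by viewing the training set as a random subset of a larger pool. Given the pool, the prediction is close to a polynomial in the inclusion indicators, and these can be replaced by Gaussians.

\subsection{Polynomials in Inclusion Indicators}

Fix an integer $M\ge2$, and put $q=1/M$ and $\sigma^2=q(1-q)$. Let the $x_i$ be independent Bernoulli$(q)$ variables, $y_i=(x_i-q)/\sigma$, and $\Pi=\operatorname{diag}(x_i)$.

\begin{lemma}
\label{lem:cube}
Suppose that $F$ is tame and $\max_ix_i|\partial_iF(y)|\to0$ in probability. Then every limit law of $(F,\,|\Pi\nabla F|^2,\,|\Pi\nabla^2F\,\Pi\nabla F|)$, evaluated at $y$, is rigid.
\end{lemma}

\begin{proof}
For multilinear polynomials in any mixture of the $y_i$ and $G_i$, \eqref{eq:hyper} holds with a constant depending only on $r$, $d$ and $q$ \citep[Chapter~10]{odonnell2014}. Truncation at degree $d$ changes $F$, $\nabla F$ and $\nabla^2F$ by amounts that tend to zero in $L^2$ as $d\to\infty$, uniformly in $n$, under both laws. In particular, $|\nabla F(y)|^2$ is uniformly integrable.

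Let $a_i=\E(\partial_iF)^2$, so that $\sum_ia_i$ is bounded. Consider the index $i$ that maximizes $a_i$. Since $x_i$ is independent of $\partial_iF$, the hypothesis gives $\partial_iF\to0$ in probability, and hence $\max_ia_i\to0$. Truncation can only decrease the $a_i$. In the comparisons that follow, we may therefore assume that $F$ has bounded degree.

Suppose that $u_i$ is a vector-valued function of $y$ of degree at most $d$ that does not depend on $y_i$. Then
\begin{equation}
\label{eq:div}
\E\Big|\sum_iy_iu_i\Big|^2\le(d+1)\sum_i\E|u_i|^2,
\end{equation}
because each multilinear monomial receives at most $d+1$ contributions. Take $u_i=(\partial_iF)^2$, and then $u_i=\partial_iF\,\nabla\partial_iF$. In both cases hypercontractivity gives $\E|u_i|^2\le Ca_i^2$. With $w=\nabla^2F\,\nabla F$, it follows that
\[
|\Pi\nabla F|^2=q|\nabla F|^2+o_P(1),\qquad |\nabla^2F\,\Pi\nabla F-qw|=o_P(1).
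\]
Next, $w_i=w_i^0+y_i|\nabla\partial_iF|^2$, where $w_i^0=\langle\nabla\partial_iF,\nabla F|_{y_i=0}\rangle$ does not depend on $y_i$. Hypercontractivity gives $\E|w-w^0|^2\le C\sum_ia_i^2$ and $\E(w_i^0)^4\le Ca_i^2$. So \eqref{eq:div} with $u_i=(w_i^0)^2$ yields $|\Pi w|^2=q|w|^2+o_P(1)$. Our triple is thus $(F,\,q|\nabla F|^2,\,q^{3/2}|w|)+o_P(1)$.

Finally, we replace the $y_i$ by Gaussians one at a time, as in \citet{mossel2010}. The polynomial $P=(F,\nabla F,\nabla^2F)$ is affine in each variable, and $\E|\partial_iP|^3\le Ca_i^{3/2}$ under any mixture. Since $y_i$ and $G_i$ share two moments, Taylor's formula gives
\[
|\E\Psi(P(y))-\E\Psi(P(G))|\le C\sum_ia_i^{3/2}\to0
\]
whenever the third directional derivatives of $\Psi$ are bounded independently of the dimension. This holds for $\Psi(s,u,A)=\phi(s,|u|^2,|Au|^2,|A|^2)$, with $\phi$ smooth and compactly supported. The limit laws under $y$ and $G$ therefore agree. Proposition~\ref{prop:gauss} completes the proof, since positive rescaling of the coordinates preserves rigidity.
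\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}

\paragraph{The jackknife in ANOVA terms}
Let $T=\sum_Af_A$, $T_i=\sum_{A\ni i}f_A$, and $T_{ij}=\sum_{A\ni i,j}f_A$ for $i\ne j$, with $T_{ii}=0$. The sums run over nonempty proper subsets of the sample. The terms of order $k$ have total variance $nV_k/(n-k)\le(k+1)V_k$, so these three arrays are bounded in $L^2$ by \eqref{eq:decay}.

For $|A|=k$, the coefficient of $f_A$ is $1-k/n$ in $\bS$, and $k/n-1\{i\in A\}$ in $\Delta_i$. When the $S_{ij}$ are given, only orders $k\le n-2$ occur, and the coefficient in $S_{ij}$ is $(n-1)/(n-1-k)$ for $i,j\notin A$. The coefficient in $\Delta^{(2)}_{ij}-T_{ij}$ is then $-k/n$ if $A$ meets $\{i,j\}$, and otherwise
\[
\frac{k(k+1)}{n(n-1-k)}\le\frac{k(k+1)(k+2)}{n^2}.
\]
By orthogonality,
\[
\E\Big[(\bS-\mu-T)^2+\sum_i(\Delta_i+T_i)^2+\sum_{i,j}\big(\Delta^{(2)}_{ij}-T_{ij}\big)^2\Big]
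\le\frac Cn\sum_kk^7V_k\to0.
\]
We may therefore work with the symmetric statistic $\Xi=\big(T,\ \sum_iT_i^2,\ |(\sum_jT_{ij}T_j)_i|\big)$. Suppose that its law converges to $\nu$. Note that $\max_i|T_i|\to0$ in probability, because $\lambda\to0$.

\paragraph{The pool}
Draw a pool $Z_1,\dots,Z_{Mn}$ and independent indicators $x_i$ as above. Let $m=\sum_ix_i$. Form the training set from $\{i:x_i=1\}$ by adding or removing $|m-n|$ indices at random. It is a uniform $n$-subset of the pool, and we extend $T_i$ and $T_{ij}$ by zero outside it. Given the pool, define
\[
F(y)=\sum_{1\le|A|\le n^{1/4}}f_A\prod_{i\in A}(q+\sigma y_i),
\]
where $A$ now ranges over subsets of the pool. Fix $1<\Lambda<1/\gamma$, and let
\[
K_n=\sum_k\Lambda^k\|F_k\|^2=\E_yF(\sqrt\Lambda\,y)^2.
\]
For $k\le n^{1/4}$ we have $\binom{Mn}{k}q^k\le C\binom{n-1}{k}$. Since $q^2+\Lambda\sigma^2\le\Lambda q$, orthogonality of the $f_A$ gives $\E K_n\le C\sum_k\Lambda^kV_k\le C$.

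The training set and $\{i:x_i=1\}$ are nested. The mean squared distance between the arrays $(T,T_i,T_{ij})$ and $(F,\,x_i\partial_iF/\sigma,\,x_ix_j\partial_i\partial_jF/\sigma^2)$ is therefore
\[
\sum_k(1+k^2)V_k\;\E\Big|1\{k\le n^{1/4}\}\binom mk-\binom nk\Big|\Big/\binom{n-1}{k}.
\]
The last ratio is at most $C+k$, and it tends to zero for each fixed $k$. By \eqref{eq:decay}, the sum tends to zero. Thus
\[
\zeta=\big|\Xi-(F,\ \sigma^{-2}|\Pi\nabla F|^2,\ \sigma^{-3}|\Pi\nabla^2F\,\Pi\nabla F|)\big|+\max_ix_i|\partial_iF|
\]
tends to zero in probability, and so does $r_n=\E[\min(1,\zeta)\mid\text{pool}]$.

Let $\nu_{n,M}$ be the conditional law of $\Xi$ given the pool. These random measures are tight, because their means converge to $\nu$. Along a further subsequence, $(\nu_{n,M},K_n,r_n)\Rightarrow(\nu_M,K_\infty,0)$. Each point in the support of this limit is approached by the values of $(\nu_{n,M},K_n,r_n)$ along some deterministic sequence of pools. Along that sequence, $F$ is tame and $\zeta\to0$ in probability, so Lemma~\ref{lem:cube} applies. Hence $\nu_M$ is almost surely rigid, and $\E\nu_M=\nu$.

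\paragraph{Removing the pool}
For bounded continuous $\phi$, the integral $\nu_{n,M}(\phi)$ is a U-statistic of order $n$ on $Mn$ observations. Its variance is at most $\Var\phi(\Xi)/M$ \citep{hoeffding1948}. In the limit,
\begin{equation}
\label{eq:pool}
\Var\nu_M(\phi)\le M^{-1}\Var_\nu\phi.
\end{equation}
Approximation in $L^2(\nu)$ extends this to bounded Borel $\phi$. In particular, if $\nu_M(E)\in\{0,1\}$ almost surely for a Borel set $E$, the two variances in \eqref{eq:pool} are equal for $\phi=1_E$, and so $\nu(E)\in\{0,1\}$.

Taking $E=\{D=0\}$ proves (R1) for $\nu$. If $D=0$ under $\nu$, then $Y$ is constant under $\nu_M$, and taking $E=\{Y\le c\}$ for each $c$ shows that $Y$ is constant under $\nu$. Conversely, suppose that $Y$ is constant under $\nu$. Then, almost surely, $D=0$ and $X$ is normal under $\nu_M$. The first fact completes (R2). By \eqref{eq:pool}, $\nu_M\to\nu$ weakly in probability as $M\to\infty$. The normal laws, including point masses, form a weakly closed set, which proves (R3). \qed

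\begin{thebibliography}{99}
\small

\bibitem[Austern and Syrgkanis(2020)]{austern2020}
M.~Austern and V.~Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248, 2020.

\bibitem[Barthe and Maurey(2000)]{barthe2000}
F.~Barthe and B.~Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36, 2000.

\bibitem[Bobkov(1997)]{bobkov1997}
S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25, 1997.

\bibitem[Bobkov and G\"otze(1999)]{bobkov1999}
S.~G. Bobkov and F.~G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields}, 114, 1999.

\bibitem[Boucheron et~al.(2003)]{boucheron2003}
S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.}, 31, 2003.

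\bibitem[Breiman(1996)]{breiman1996}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

\bibitem[Breiman(2001)]{breiman2001}
L.~Breiman. Random forests. \emph{Machine Learning}, 45, 2001.

\bibitem[Caffarelli and Crandall(2010)]{caffarelli2010}
L.~A. Caffarelli and M.~G. Crandall. Distance functions and almost global solutions of eikonal equations. \emph{Comm. Partial Differential Equations}, 35, 2010.

\bibitem[Chatterjee(2009)]{chatterjee2009}
S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.

\bibitem[Efron(1992)]{efron1992}
B.~Efron. Jackknife-after-bootstrap standard errors and influence functions. \emph{J. Roy. Statist. Soc. B}, 54, 1992.

\bibitem[Efron(2014)]{efron2014}
B.~Efron. Estimation and accuracy after model selection. \emph{J. Amer. Statist. Assoc.}, 109, 2014.

\bibitem[Efron and Stein(1981)]{efron1981}
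B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.

\bibitem[Fradelizi(2009)]{fradelizi2009}
M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.}, 14, 2009. Numbering as in arXiv:0807.0080.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev1983}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 1983.

\bibitem[Juergens(2025)]{juergens2025}
J.~R. Juergens. Jackknife variance estimation for H\'ajek-dominated generalized U-statistics. arXiv:2509.12356, 2025.

\bibitem[Kuchibhotla et~al.(2024)]{kuchibhotla2024}
A.~K. Kuchibhotla, S.~Balakrishnan, and L.~Wasserman. The HulC: confidence regions from convex hulls. \emph{J. Roy. Statist. Soc. B}, 86, 2024.

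\bibitem[Mentch and Hooker(2016)]{mentch2016}
L.~Mentch and G.~Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Mossel et~al.(2010)]{mossel2010}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.

\bibitem[Nazarov et~al.(2003)]{nazarov2003}
F.~Nazarov, M.~Sodin, and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.}, 14, 2003.

\bibitem[Nourdin et~al.(2009)]{nourdin2009}
I.~Nourdin, G.~Peccati, and G.~Reinert. Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{J. Funct. Anal.}, 257, 2009.

\bibitem[Nualart and Ortiz-Latorre(2008)]{nualart2008}
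D.~Nualart and S.~Ortiz-Latorre. Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.}, 118, 2008.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Peng et~al.(2021)]{peng2021}
W.~Peng, L.~Mentch, and L.~Stefanski. Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918, 2021.

\bibitem[Peng et~al.(2022)]{peng2022}
W.~Peng, T.~Coleman, and L.~Mentch. Rates of convergence for random forests via generalized U-statistics. \emph{Electron. J. Stat.}, 16, 2022.

\bibitem[Pisier(1986)]{pisier1986}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[Raikov(1938)]{raikov1938}
D.~A. Raikov. On a connection between the central limit law of the theory of probability and the law of large numbers. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 2, 1938.

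\bibitem[RoyChowdhury and Lam(2026)]{roychowdhury2026}
A.~RoyChowdhury and H.~Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243, 2026.

\bibitem[Wager and Athey(2018)]{wager2018}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem[Wager et~al.(2014)]{wager2014}
S.~Wager, T.~Hastie, and B.~Efron. Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem[Xu et~al.(2022)]{xu2022}
T.~Xu, R.~Zhu, and X.~Shao. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008, 2022.

\end{thebibliography}

\end{document}
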